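# Quasi-linear Utilities under Random Fines: A Roberts Theorem for Risk-Averse Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Roberts' theorem, with three or more alternatives and unrestricted quasi-linear utilities, the only onto rules implementable in dominant strategies are affine maximizers. An agent with utility $\varphi(v(a)-z)$ ranks sure outcomes exactly as a quasi-linear agent does. This work asks what can be implemented for such agents when the fine $z$ may be random.

To a known concave $\varphi$ satisfying mild regularity conditions we attach an index $\lambda\in[1,\infty]$. It equals $1$ for linear and exponential utility, the coefficient of loss aversion for utility with one kink, and $\infty$ for constant relative risk aversion (CRRA). With at least three alternatives, every unanimous rule implementable by individually rational random fines maximizes a continuous welfare function, whose deviation from a weighted sum is limited by the indices. When all indices are infinite, the Nash product is implementable. On bounded valuations, so is every smooth welfare function with positive partial derivatives. For loss-averse agents we characterize the onto rules on the unrestricted domain, up to a boundary case, and Roberts' theorem is the case $\lambda=1$.

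If the alternative may also be random and marginal utility tends to zero, then every rule is implementable after an arbitrarily small randomization. For CRRA agents with bounded valuations, this result and the one for smooth welfare functions hold even when the coefficient of risk aversion is private, within a compact interval. The mechanisms generally pay subsidies, which can be large.

## 1 Introduction

A designer has to choose one of finitely many alternatives, and the right choice depends on preferences that only the agents know. She may fine or pay the agents, and she wants truth-telling to be a dominant strategy. Which choice rules can she implement?

Without money, Gibbard [8] and Satterthwaite [21] show that on the unrestricted domain a rule with three or more outcomes must be a dictatorship. With money and quasi-linear utilities $v(a)-z$, the mechanisms of Vickrey, Clarke and Groves [22, 2, 9] implement affine maximizers. Roberts [20] shows that, for unrestricted valuations and at least three alternatives, no other onto rule is implementable. This excludes the Nash product, the Gini criteria, and the other usual ways of caring about how value is distributed.

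Two attempts to leave quasi-linearity have led back to the same rules. Ma, Meir and Parkes [12] study deterministic, individually rational mechanisms without subsidies. They obtain affine maximizers on their parallel domains and dictatorships on slightly larger ones. Nehama [17] observes that deterministic mechanisms see only ordinal preferences. Hence $\varphi(v(a)-z)$ is quasi-linear "in disguise", and the representation is needed only above a threshold. He traces the power of VCG to the designer's ability to fine each agent on a continuous scale, and he leaves the characterization of random mechanisms open.

This work takes up that problem, mainly for mechanisms in which the alternative is deterministic and only the fines are random. For risk-neutral agents such randomization adds nothing. When $\varphi$ is curved, however, the cost of a lottery over fines can depend on the agent's value for the chosen alternative. The designer can then use the lottery to control how much the agent cares about that value.

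### Our Results

The results are stated through an index $\lambda_i\in[1,\infty]$ of Agent $i$'s utility of money $\varphi_i$. Except in Theorem 5, $\varphi_i$ is known, concave, and regular in the sense of Definition 1. Values range over an interval $(0,H)$ with $H\le\infty$, and mechanisms are ex post individually rational, except in Theorem 3(a).

* **Welfare functions can be implemented (Theorem 1).** If all indices are infinite, as for logarithmic utility, then the Nash product is implementable. If also $H<\infty$, so is every smooth welfare function with positive partial derivatives.
* **Only welfare functions can be (Theorem 2).** With at least three alternatives, every implementable unanimous rule maximizes a continuous welfare function. In it, $\lambda_i$ dollars to Agent $i$ in one alternative always offset one dollar to her in another. With two or more agents, weighted sums are the only possibility exactly when all indices equal $1$.
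* **A generalization of Roberts' theorem (Theorem 3).** For loss-averse agents, the offsetting condition characterizes the implementable onto rules on the unrestricted domain with at least three alternatives. The only gap is whether the bound $\lambda_i$ itself may be attained.
* **Random alternatives (Theorem 4).** We find the threshold on $\varepsilon$ below which every $\varepsilon$-differentially private rule is exactly implementable. It is infinite when marginal utility tends to zero. In that case any rule can be followed with probability arbitrarily close to $1$.
* **Private risk aversion (Theorem 5).** For CRRA agents and $H<\infty$, smooth welfare functions and slightly randomized rules remain implementable when the coefficient of risk aversion is known only to lie in a compact interval.

The closest earlier work is that of Deb and Mishra [5]. Their designer *observes* each agent's realized payoff and can take a share of it. They show that such linear contracts implement a general class of welfare maximizers and, under additional conditions, only those. Here nothing is observed or verified. The key step (Claim 2) is that a two-point lottery gives the incentives of a linear contract.

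Dughmi and Peres [6] use the same utility model and show that risk aversion never shrinks the set of implementable rules. We study how much it enlarges that set. Screening risk-averse agents by exposing them to risk is an old idea in Bayesian auction and trade design [14, 13, 7]; see [23] for non-expected utility. The proof of Theorem 2 follows the line of Roberts' argument [20, 11], its social-ordering version by Mishra and Sen [16], and the classical derivation of welfarism [4]. The translation invariance on which the proofs of Roberts' theorem rest is not available here.

The more technical proofs are in the appendix.

## 2 Model

There are $n$ agents and a finite set $\mathcal A$ of $m\ge2$ alternatives. A *type* is a von Neumann–Morgenstern utility $u(a,z)$, where $a\in\mathcal A$ and $z\in\mathbb R$ is the agent's payment. All lotteries have finite support. For vectors, $\alpha\gg\beta$ means strict inequality in every coordinate. The all-ones vector is $\mathbf 1$, and the unit vectors are $\mathbf e_i$.

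**Definition 1 (Standard utility of money).** A function $\varphi\colon\mathbb R\to[-\infty,\infty)$ is *standard* if it is concave and nondecreasing, finite and strictly increasing on an open interval containing $[0,\infty)$, and continuously differentiable on $(0,\infty)$. If $\varphi(\infty)<\infty$, we also require $\log(\varphi(\infty)-\varphi)$ to be convex.

The last condition follows from nonincreasing absolute risk aversion, since then $\varphi'$ and its tail integral are log-convex. Put
$$\ell(y)=\begin{cases}y&\text{if }\varphi(\infty)=\infty,\\-\log(\varphi(\infty)-y)&\text{if }\varphi(\infty)<\infty,\end{cases}\qquad \Phi=\ell\circ\varphi,\qquad \mathcal L(X)=\ell\big(\mathbb E\,\varphi(X)\big).$$
The function $\Phi$ is concave and tends to infinity. We call $\mathcal L(X)$ the *level* of the lottery $X$. Levels have two properties that we use.

* If $\Phi(X')\ge\Phi(X)+c$ in every state, then $\mathcal L(X')\ge\mathcal L(X)+c$.
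* The map $d\mapsto\mathcal L(X+d)$ is concave. For bounded $\varphi$ this holds because sums of log-convex functions are log-convex.

**Definition 2 (Index).** Let $s^+$ be the left derivative of $\Phi$ at $0$, and let $s^-=\lim_{y\to\infty}\Phi'(y)$. The *index* of $\varphi$ is $\lambda=s^+/s^-\in[1,\infty]$.

**Example 1.** Linear and exponential utilities have index $1$. Conversely, index $1$ means that $\varphi$ is linear or exponential on $[0,\infty)$ and has no kink at $0$.

**Example 2.** For $1\le\lambda<\infty$, the loss-averse utility $k_\lambda(y)=\min(y,\lambda y)$ has index $\lambda$.

**Example 3.** For $\rho<1$ let $\psi_\rho(y)=(y^\rho-1)/\rho$, with $\psi_0=\log$ and $\psi_\rho(y)=-\infty$ for $y<0$. The CRRA utility $\varphi(y)=\psi_\rho(1+y)$ has index $\infty$.

The next definition adapts Nehama's positive-representation [17] to lotteries. Unlike his, it bounds the utility from above below the threshold.

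**Definition 3 (Domains).** A type $u$ is *represented* by $\varphi$ and a valuation $v\colon\mathcal A\to\mathbb R$ if $u(a,z)=\varphi(v(a)-z)$. It is *pos-represented* if this equality holds for $z\le v(a)$, while $u(a,z)\le\varphi(v(a)-z)$ for $z>v(a)$.

Let $J=(0,H)$ with $0<H\le\infty$. A *standard domain* gives each Agent $i$ a standard $\varphi_i$, of index $\lambda_i$, and a set of types pos-represented by $\varphi_i$ with valuations in $J^{\mathcal A}$. This set must contain the represented type of every such valuation.

We write $v(a)=(v_1(a),\dots,v_n(a))$. A *rule* maps type profiles to alternatives. A *mechanism* adds, for each profile, a lottery over the payment of each agent. It is *incentive compatible* if truth-telling maximizes expected utility whatever the others report. It is *individually rational* if no agent ever pays more than her reported value for the chosen alternative.

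A rule is *implementable* if it belongs to a mechanism with both properties. It is *unanimous* if it chooses $a$ whenever $v(a)\gg v(b)$ for all $b\ne a$.

**Definition 4 (Welfare functions).** Let $J$ be an open interval. A *welfare function* is a continuous $F\colon J^n\to\mathbb R$ with $F(\alpha)>F(\beta)$ whenever $\alpha\gg\beta$. A *welfare system* is a family $(F_a)_{a\in\mathcal A}$ of welfare functions with a common range. A rule *maximizes* the system if it always chooses from $\arg\max_aF_a(v(a))$.

For $\kappa\ge1$, the system is *$\kappa$-balanced for Agent $i$* if, for all $a\ne b$ and $d>0$,
$$F_a(\alpha)\ge F_b(\beta)\quad\Longrightarrow\quad F_a(\alpha+\kappa d\,\mathbf e_i)\ge F_b(\beta+d\,\mathbf e_i),\tag{1}$$
whenever the four points lie in $J^n$. A single function $F$ is identified with the system $F_a=F$.

A strict inequality on the left of (1) gives a strict one on the right. To see this, apply (1) to $\beta+\eta\mathbf 1$ for small $\eta>0$.

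**Claim 1.** *A welfare function that is $1$-balanced for all agents is an increasing function of a weighted sum $\sum_i\omega_i\alpha_i$, where $\omega\ge0$ and $\sum_i\omega_i=1$. If $J=\mathbb R$, a maximizer of a system that is $1$-balanced for all agents is an affine maximizer, that is, it maximizes $c_a+\sum_i\omega_iv_i(a)$ for some constants $c_a$.*

For $\kappa>1$ the class is much larger. For instance, $\sum_i\alpha_i+\min_i\alpha_i$, which counts the worst-off agent twice, is $2$-balanced.

## 3 Main Result

Suppose that an agent reports the value $t$ for the chosen alternative and is charged $t-X$, where $X\ge0$ is random. If her true value is $t+d$, her surplus is $X+d$. The following claim lets the designer choose separately the agent's level and its sensitivity to $d$.

**Claim 2.** *Let $\varphi$ be standard. Let $S$ be a compact subset of $(s^-,s^+)$, or $S=\{s^+\}$ if the index is $1$. There is a constant $C$ such that for all $w\ge C$ and $\sigma\in S$ there is a lottery $X=X(w,\sigma)$, supported on $\{0,K\}$ for some $K>0$, with*
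$$\mathcal L(X)=w\qquad\text{and}\qquad\mathcal L(X+d)\le w+\sigma d\quad\text{for all }d\in\mathbb R.$$

*Proof.* Take $C>\Phi(0)$ and let $K_0=\Phi^{-1}(w)$. If the index is $1$, the sure amount $K_0$ works. Otherwise take $C$ so large that $\Phi'(K_0)<\min S$ for all $w\ge C$.

Let $y=\varphi(K_0)$. For $K\ge K_0$, let $X_K$ equal $0$ with probability
$$q(K)=\frac{\varphi(K)-y}{\varphi(K)-\varphi(0)}$$
and equal $K$ otherwise. Then $\mathcal L(X_K)=w$. The concave function $d\mapsto\mathcal L(X_K+d)$ has, at $0$, the left derivative
$$\sigma(K)=\ell'(y)\big[q(K)\varphi'(0-)+(1-q(K))\varphi'(K)\big].$$
Hence it lies below $w+\sigma(K)d$.

The function $\sigma(K)$ is continuous, and $\sigma(K_0)=\Phi'(K_0)<\sigma$. As $K\to\infty$, the product $\ell'(y)q(K)$ tends to $1$ if $\varphi$ is unbounded, and to $1/(\varphi(\infty)-\varphi(0))$ otherwise. In both cases $\liminf\sigma(K)\ge s^+>\sigma$. So $\sigma(K)=\sigma$ for some $K$. ∎

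### The mechanism

Fix a welfare function $F$. Suppose that for every Agent $i$ and every report of the others there is a strictly increasing $T$ for which the functions
$$g_a(t)=T\big(F(t,v_{-i}(a))\big),\qquad a\in\mathcal A,\tag{2}$$
are convex and differentiable on $J$, with derivatives in a compact set $S\subset(s_i^-,s_i^+)$. These functions are bounded below. By adding a constant to $T$ we may assume that they exceed the constant $C$ of Claim 2.

**Mechanism 1.** Given reports with valuations $v_1,\dots,v_n$:

* Choose $a^\star\in\arg\max_aF(v(a))$.
* For each Agent $i$, let $t=v_i(a^\star)$, and charge her $t-X\big(g_{a^\star}(t),g'_{a^\star}(t)\big)$.

Thus each agent pays her bid and may then win a prize.

**Theorem 1.** *On a standard domain, every maximizer of $F$ is implementable in each of the following cases.*

*(a) All indices are infinite, $H<\infty$, and $F$ is $C^2$ on $[0,H]^n$ with positive partial derivatives.*

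*(b) All indices are infinite and $F(\alpha)=\prod_i\alpha_i$. Here $H$ may be infinite.*

*(c) $F$ is a welfare function that is convex and differentiable in each coordinate separately, with $\inf\partial_iF>0$ and $\sup\partial_iF/\inf\partial_iF<\lambda_i$ for all $i$.*

*Proof.* We first find $T$. In cases (a) and (b) we have $s_i^-=0$. In case (a),
$$\partial_i^2e^{\Gamma F}=\Gamma e^{\Gamma F}\big(\Gamma(\partial_iF)^2+\partial_i^2F\big)\tag{3}$$
is positive on the closed cube when $\Gamma$ is large. So we take $T(y)=\delta e^{\Gamma y}$ with $\delta>0$ small. In case (b), the functions $F(\cdot,v_{-i}(a))$ are linear, with finitely many positive slopes, and we take $T(y)=\delta y$ with $\delta$ small. In case (c) we take $T(y)=\delta y$ with $s_i^-<\delta\inf\partial_iF$ and $\delta\sup\partial_iF<s_i^+$.

Mechanism 1 is individually rational because $X\ge0$. Suppose that Agent $i$ has valuation $v_i$, that she reports a type with valuation $r$, and that $a$ is chosen. Her expected utility is at most $\mathbb E\,\varphi_i(X+v_i(a)-r(a))$. By Claim 2 and convexity, its image under $\ell$ is at most
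$$g_a(r(a))+g_a'(r(a))\big(v_i(a)-r(a)\big)\le g_a(v_i(a))\le\max_bg_b(v_i(b)).$$
A truthful report attains the right-hand side. ∎

### Only welfare maximizers

**Theorem 2.** *Let $m\ge3$. Every implementable unanimous rule on a standard domain maximizes a welfare function $F$. This $F$ is $\lambda_i$-balanced for every Agent $i$ with $\lambda_i<\infty$.*

When $H<\infty$, every welfare function is a locally uniform limit of functions as in Theorem 1(a): shrink the cube, mollify, and add a small multiple of $\sum_i\alpha_i$. So for infinite indices the two theorems match up to approximation of $F$. At the other extreme we have the following.

**Corollary 1.** *Let $n\ge2$ and $m\ge3$. On a standard domain, all implementable unanimous rules maximize weighted sums if and only if $\lambda_i=1$ for every $i$. Moreover, $\lambda_i$ cannot be replaced in Theorem 2 by any smaller constant.*

We use incentive compatibility only through one property. Call a rule *scored* if, for every Agent $i$ and every report of the others, there are a set $B\subseteq\mathcal A$ and continuous, strictly increasing *scores* $g_a\colon J\to\mathbb R$, $a\in B$, such that the outcome always lies in $\arg\max_{a\in B}g_a(v_i(a))$. Agent $i$ has *spread* $\lambda$ if, for each report of the others, all difference quotients of her scores lie in one interval $[s,\lambda s]$ with $s>0$.

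**Claim 3.** *An implementable rule on a standard domain is scored, and Agent $i$ has spread $\lambda_i$ whenever $\lambda_i<\infty$.*

*Proof.* Fix the agent and the reports of the others. A truthful agent has nonnegative surplus, so two types with the same valuation can mimic each other at no loss. Hence the truthful level is a function $w(v)$ of her valuation.

Suppose that some type with valuation $v$ obtains $a$, with surplus $X\ge0$, and that $v'(a)=v(a)+d$. The represented type of $v'$ can mimic her, so $w(v')\ge\mathcal L(X+d)$. By concavity of $\Phi$,
$$w(v')-w(v)\ge\begin{cases}s^-d&\text{if }d\ge0,\\ \Phi(d)-\Phi(0)&\text{if }d<0,\end{cases}\qquad\text{and}\qquad w(v')>w(v)\ \text{ if }d>0.\tag{4}$$

Let $B$ be the set of alternatives that the agent can obtain. For $a\in B$, let $D_a$ be the set of values $v(a)$ of the types that obtain $a$, and put $g_a(v(a))=w(v)$ for these types. By (4), $g_a$ is well defined and strictly increasing on $D_a$. Also, for $d>0$ and $t,t+d\in D_a$,
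$$s^-d\le g_a(t+d)-g_a(t)\le\Phi(0)-\Phi(-d).$$

Suppose that $v$ obtains $a$, and that $v'$ arises from $v$ by raising only $v(a)$. Then $w(v')>w(v)$. If $v'$ obtained some $b\ne a$, then (4) with $d=0$ would give $w(v)\ge w(v')$. So $D_a$ is an upper interval of $J$. Subdividing intervals now shows that the difference quotients of $g_a$ lie in $[s^-,s^+]$. If $t_0=\inf D_a$ is positive, extend $g_a$ continuously to $t_0$, and with slope $s^+$ to the left of $t_0$.

It remains to show that $w(v)\ge g_a(v(a))$ for every $v$. If $v(a)\in D_a$, this is (4) with $d=0$. Otherwise $0<v(a)\le t_0$. Let $v'$ agree with $v$, except that $v'(a)=t_0-\eta$ for a small $\eta>0$. Then $v'$ obtains some $b\neq a$, and two applications of (4) give
$$w(v)\ge w(v')\ge g_a(t_0+\eta)+\Phi(-2\eta)-\Phi(0).$$
Letting $\eta\to0$ gives $w(v)\ge g_a(t_0)\ge g_a(v(a))$. ∎

Theorem 2 follows from Claim 3 and case (U) of the next proposition.

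**Proposition 1.** *Let $m\ge3$, let $J$ be an open interval, and consider a scored rule on a domain in which every agent can have every valuation in $J^{\mathcal A}$. Assume one of the following.*

*(U) The rule is unanimous.*

*(O) The rule is onto, $J=\mathbb R$, and every agent has finite spread.*

*Then the rule maximizes a welfare system, which is $\lambda$-balanced for every agent of spread $\lambda$. In case (U) all the functions $F_a$ coincide.*

*Proof.* We change reports one agent at a time. If the outcome is $a$, and a change makes $a$ the unique maximizer of that agent's scores, then the outcome remains $a$. In particular:

**(M)** If some profile with valuations $v$ has outcome $a$, and if $v'(a)\gg v(a)$ and $v'(b)\le v(b)$ for all $b\ne a$, then every profile with valuations $v'$ has outcome $a$.

For $a\ne b$, write $\alpha\succeq_{ab}\beta$ if some profile with $v(a)=\alpha$ and $v(b)=\beta$ has outcome $a$. Write $\alpha\succ_{ab}\beta$ if $\alpha'\succeq_{ab}\beta'$ for some $\alpha'\ll\alpha$ and $\beta'\gg\beta$. The relation $\succ_{ab}$ is open, and it is preserved by raising $\alpha$ or lowering $\beta$.

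*Step 1. If $\alpha\succ_{ab}\beta$, then neither $\beta\succeq_{ba}\alpha$ nor $\beta\succ_{ba}\alpha$ holds.*

Let $v$ have outcome $a$, with $v(a)\ll\alpha$ and $v(b)\gg\beta$. Suppose that $v'$ has outcome $b$, with $v'(a)=\alpha$ and $v'(b)=\beta$. Put $v''(a)=\alpha$ and $v''(b)=v(b)$. For the other alternatives $c$, let $v''(c)$ be the coordinatewise minimum of $v(c)$ and $v'(c)$. By (M), the outcome at $v''$ is both $a$ and $b$, which is impossible. The second assertion follows by applying the first to a witness of $\beta\succ_{ba}\alpha$.

*Step 2. If $\alpha\succeq_{ab}\beta$, then $\alpha'\succ_{ab}\beta$ for all $\alpha'\gg\alpha$, and $\alpha\succ_{ab}\beta'$ for all $\beta'\ll\beta$.*

For the first assertion, each agent in turn raises her value for $a$ slightly. She also raises her value for $b$, by so little that $a$ is the unique maximizer of her scores. This is possible because the scores are continuous and strictly increasing. For the second assertion, each agent in turn slightly lowers her values for all alternatives other than $a$. She also lowers her value for $a$, by so little that $a$ is the unique maximizer.

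*Step 3. For all $a\ne b$ and $\alpha$, there are $\beta$ and $\beta'$ with $\alpha\succ_{ab}\beta$ and $\beta'\succ_{ba}\alpha$.*

In case (U), any $\beta\ll\alpha\ll\beta'$ will do. In case (O), let $\lambda$ bound all the spreads. Start from a profile with outcome $a$. Let each agent lower her value for $a$ by $d$ and all her other values by $\lambda d+1$. The outcome remains $a$, and $v(a)\ll\alpha$ for large $d$. This gives $\beta$. To get $\beta'$, start from outcome $b$, and raise the values for $b$ by $\lambda d+1$ and all other values by $d$.

*Step 4. For all $a\neq b$, $\alpha$ and $\beta$, either $\alpha\succeq_{ab}\beta$ or $\beta\succeq_{ba}\alpha$. For distinct $a,b,c$, the relations $\alpha\succ_{ab}\beta\succ_{bc}\gamma$ imply $\alpha\succ_{ac}\gamma$.*

Give $\alpha$ to $a$ and $\beta$ to $b$. By Step 3 we can give every other alternative a vector that $\alpha$ beats. By Step 1 the outcome is then $a$ or $b$.

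For transitivity, use openness to choose $\alpha'\ll\alpha$ and $\gamma'\gg\gamma$ with $\alpha'\succ_{ab}\beta\succ_{bc}\gamma'$. Give $\alpha',\beta,\gamma'$ to $a,b,c$, and give the other alternatives vectors that $\alpha'$ beats. Only $a$ can be chosen, so $\alpha'\succeq_{ac}\gamma'$.

*Step 5. For all $a\neq b$ and $\alpha$, there is a number $\tau_{ab}(\alpha)\in J$ such that*
$$\alpha\succ_{ab}t\mathbf 1\iff t<\tau_{ab}(\alpha),\qquad t\mathbf 1\succ_{ba}\alpha\iff t>\tau_{ab}(\alpha).\tag{5}$$
*Moreover, $\tau_{ab}$ is a welfare function.*

By Steps 1 and 3, the two sets of $t$ in (5) are disjoint, nonempty, open lower and upper intervals of $J$. Suppose that two points $t<t''$ lie in neither, and take $t'$ between them. By Step 4, $\alpha\succeq_{ab}t'\mathbf 1$ or $t'\mathbf 1\succeq_{ba}\alpha$. By Step 2, $\alpha\succ_{ab}t\mathbf 1$ or $t''\mathbf 1\succ_{ba}\alpha$, which is a contradiction. This proves (5). The function $\tau_{ab}$ is continuous and nondecreasing because the relations are open and monotone.

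Suppose that $\alpha\ll\alpha''$ have the same value $t$, and take $\alpha\ll\alpha'\ll\alpha''$. Steps 4 and 2, applied to $\alpha'$ and $t\mathbf 1$, give $\alpha''\succ_{ab}t\mathbf 1$ or $t\mathbf 1\succ_{ba}\alpha$. Both contradict (5).

*Step 6. The welfare system.*

Put $\theta_{ab}(t)=\tau_{ab}(t\mathbf 1)$, and let $\theta_{aa}$ be the identity. By (5), $\theta_{ab}$ and $\theta_{ba}$ are mutually inverse increasing homeomorphisms of $J$. For distinct $a,b,c$ we have
$$\tau_{ac}=\theta_{bc}\circ\tau_{ab}.$$
Indeed, if $t<\theta_{bc}(\tau_{ab}(\alpha))$, then $\alpha\succ_{ab}t'\mathbf 1\succ_{bc}t\mathbf 1$ for $t'$ slightly below $\tau_{ab}(\alpha)$. Hence $t<\tau_{ac}(\alpha)$. The case of the opposite inequality is symmetric. It follows that $\theta_{ac}=\theta_{bc}\circ\theta_{ab}$ for all $a,b,c$.

Fix $o\in\mathcal A$ and define $F_a=\theta_{bo}\circ\tau_{ab}$ for any $b\ne a$. By the identities above this does not depend on $b$. It is a welfare function with range $J$.

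Suppose that $F_a(v(a))>F_b(v(b))$, and let $c$ be a third alternative. Then $\tau_{ac}(v(a))>t>\tau_{bc}(v(b))$ for some $t$, so $v(a)\succ_{ac}t\mathbf 1\succ_{cb}v(b)$. By Steps 4 and 1, $b$ is not chosen. So the rule maximizes the system.

In case (U), unanimity gives $F_a(\alpha)\ge F_b(\beta)$ whenever $\alpha\gg\beta$. By continuity and symmetry, $F_a=F_b$.

*Step 7. Balance.*

Let Agent $i$ have spread $\lambda$, and let $F_a(\alpha)\ge F_b(\beta)$. For a small $\eta>0$, give $\alpha+\eta\mathbf 1$ to $a$ and $\beta$ to $b$. Give the other alternatives vectors of welfare below $F_a(\alpha)$. The outcome is $a$. It remains $a$ when Agent $i$ raises her value for $a$ by $\lambda d+\eta$ and her value for $b$ by $d$. Hence
$$F_a\big(\alpha+\eta\mathbf 1+(\lambda d+\eta)\mathbf e_i\big)\ge F_b(\beta+d\,\mathbf e_i).$$
Now let $\eta\to0$. ∎

### Loss-averse types

For the utilities $k_\lambda$, balance is also sufficient, and no smoothness or convexity is needed. The *unrestricted domain* consists of the types $k_{\lambda_i}(v_i(a)-z)$ with $v_i\in\mathbb R^{\mathcal A}$. On this domain we do not ask for individual rationality. Call a welfare system *strictly balanced* if, for every $i$, it is $\kappa_i$-balanced for Agent $i$, where $\kappa_i<\lambda_i$ or $\kappa_i=\lambda_i=1$.

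**Theorem 3.** *Let $m\ge3$ and $\varphi_i=k_{\lambda_i}$, where $1\le\lambda_i<\infty$.*

*(a) On the unrestricted domain, the rule of an onto incentive-compatible mechanism maximizes a welfare system that is $\lambda_i$-balanced for each Agent $i$. Conversely, the maximizer of a strictly balanced system, with ties broken by a fixed order, is the rule of an incentive-compatible mechanism.*

*(b) On a standard domain, the maximizer of a strictly balanced system, with ties broken by a fixed order, is implementable.*

By Claim 1, part (a) with all $\lambda_i=1$ is Roberts' theorem.

*Proof.* *Necessity in (a).* Fix an agent and the reports of the others. For each alternative $a$ that she can obtain, let $g_a(t)=\sup_Z\mathbb E\,k_{\lambda_i}(t-Z)$, where $Z$ ranges over the payment lotteries that accompany $a$. By incentive compatibility, $g_a$ is finite and the outcome maximizes $g_a(v_i(a))$. The difference quotients of $g_a$ lie in $[1,\lambda_i]$. Now apply case (O) of Proposition 1.

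*Sufficiency in (a) and (b).* Fix Agent $i$ and the reports of the others. Write $\kappa=\kappa_i$, $\lambda=\lambda_i$ and $f_a(t)=F_a(t,v_{-i}(a))$.

Call $w$ *flat* if $F_a(\alpha)=F_a(\alpha+d\mathbf e_i)=w$ for some $a$, $\alpha$ and $d>0$. In that case let $b\ne a$, $F_b(\beta)=w$ and $0<d'\le d/\kappa$. Condition (1) gives $F_b(\beta+d'\mathbf e_i)=w$, and its strict form gives $F_b(\beta-d'\mathbf e_i)=w$, whenever these points lie in $J^n$. By iteration, $F_b$ is constant on the line through $\beta$ in direction $\mathbf e_i$. Such a $\beta$ exists because the range is common, so exchanging roles covers $b=a$ as well. Thus each $f_a$ is either constant, or strictly increasing with a range that contains no flat value.

Discard the alternatives that are maximizers for no report of Agent $i$. If a constant $f_a$ remains, then every nonconstant $f_b$ lies entirely below it. In that case the agent cannot affect the outcome, and we charge her nothing.

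Otherwise the remaining $f_a$ are strictly increasing. Their ranges $I_a$ are open intervals that meet pairwise, so they have a common point $w_0$. Let $\mu_a$ be the image of Lebesgue measure under $f_a$. Condition (1) says that $\mu_b\le\kappa\mu_a$ on $I_a\cap I_b$. Let $\mu$ be the least measure that dominates all the $\mu_a$; its density with respect to $\sum_a\mu_a$ is the maximum of their densities. Then
$$\mu_a\le\mu\le\kappa\mu_a\quad\text{on }I_a.$$
Hence $T(w)=\int_{w_0}^wd\mu$ is finite and strictly increasing on $\bigcup_aI_a$, and each $T\circ f_a$ has difference quotients in $[1,\kappa]$.

Choose $c\geq 1$ and $q\in[0,1)$ with
$$q+(1-q)\lambda\le c\qquad\text{and}\qquad c\kappa\le q\lambda+1-q.$$
If $\kappa<\lambda$, take $1<c<\lambda/\kappa$ and $q$ near $1$. If $\lambda=1$, take $c=1$. Put $g_a=c\,T\circ f_a+C$. In case (b), choose the constant $C$ so that all $g_a\ge0$.

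When $a$ is chosen and the reported value is $t$, charge $t-X$. Here $X=0$ with probability $q$, and $X=k_\lambda^{-1}(g_a(t)/(1-q))$ otherwise. Then $\mathbb E\,k_\lambda(X)=g_a(t)$, and
$$\mathbb E\,k_\lambda(X+d)\le g_a(t)+\begin{cases}(q+(1-q)\lambda)\,d&\text{if }d\ge0,\\(q\lambda+1-q)\,d&\text{if }d<0.\end{cases}$$
The right-hand side is at most $g_a(t+d)$. Incentive compatibility follows as in Theorem 1. In case (b) we have $X\ge0$, which gives individual rationality. ∎

### Random alternatives

A *random rule* chooses $a$ with probability $x_a(v)$, and the payment lotteries may depend on the alternative drawn. The rule is *$\kappa$-private* if a change in one agent's report multiplies each $x_a$ by at most $\kappa$. This is $\varepsilon$-differential privacy with $\kappa=e^\varepsilon$.

Private rules are known to be approximately truthful for bounded values [15]. Exact truthfulness is known for the exponential mechanism for total value [10], and when the designer can restrict the agents' later actions [19]. Put $\nu_i=\varphi_i'(0-)/\varphi_i'(\infty)$. This equals $\lambda_i$ if $\varphi_i$ is unbounded, and is infinite otherwise.

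**Theorem 4.** *Consider a standard domain. If $\kappa<\nu_i$ for all $i$, then every $\kappa$-private rule is implementable. If $\kappa>\nu_i$ for some $i$, then some $\kappa$-private rule is not.*

*In particular, suppose that $\varphi_i'(\infty)=0$ for all $i$, and let $0<\delta<1$. For every rule that depends only on the valuations, one can implement the random rule that follows it with probability $1-\delta$ and chooses uniformly otherwise.*

*Proof.* Fix an agent and the reports of the others, and write $r$ for her reported valuation. Let $\pi_a=\sup_rx_a(r)$, and ignore the alternatives with $\pi_a=0$. Then $\pi_a/x_a(r)\in[1,\kappa]$.

Choose $\sigma\le\sigma'$ so that Claim 2 applies to $S=[\sigma,\kappa\sigma']$ if $\varphi$ is unbounded, and to $S=[\sigma,\sigma']$ if it is bounded. Let $G\ge0$ be convex and differentiable on $J$, with $G'\in[\sigma,\sigma']$. For a true valuation $v$, put
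$$h_a=G(r(a))+G'(r(a))\big(v(a)-r(a)\big).$$
Then $h_a\le G(v(a))$, with equality when $r=v$.

When $a$ is drawn, charge $r(a)-X(w_a,\sigma_a)$, where $w_a$ and $\sigma_a$ are as follows.

* If $\varphi$ is unbounded, take $w_a=C+\sum_b\pi_bG(r(b))$ and $\sigma_a=\pi_aG'(r(a))/x_a(r)$. By Claim 2, the expected utility is at most $C+\sum_a\pi_ah_a$.
* If $\varphi$ is bounded, take $w_a=C+G(r(a))+\log(\kappa x_a(r)/\pi_a)$ and $\sigma_a=G'(r(a))$. By Claim 2, the expected utility is at most $\varphi(\infty)-\kappa^{-1}e^{-C}\sum_a\pi_ae^{-h_a}$.

Both bounds increase in every $h_a$, and both are attained when $r=v$. So truth-telling is optimal.

Now let $\kappa>\nu_i$, so that $\varphi_i$ is unbounded. Fix $a\ne b$ and $t\in J$. Choose $a$ with probability $\kappa/(1+\kappa)$ if $v_i(a)\le t$, and with probability $1/(1+\kappa)$ if not. Otherwise choose $b$. This rule is $\kappa$-private.

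Suppose that it is implementable. Let $U$ and $U'$ be the truthful utilities of two represented types that differ only in having the values $t$ and $t+d$ for $a$, where $d>0$. Mimicking in both directions gives
$$\kappa\,s^-d\le(1+\kappa)(U'-U)\le\varphi_i(0)-\varphi_i(-d).$$
Letting $d\to0$ gives $\kappa\le\nu_i$, which is a contradiction.

The last assertion holds because the perturbed rule is $(m/\delta)$-private. ∎

If the index exceeds $1$, then $G$ can be taken strictly convex. Misreporting the value of any alternative that can be drawn is then strictly harmful.

### Private risk aversion

So far the designer has known $\varphi_i$ above the threshold. Within the CRRA family she does not need to.

**Theorem 5.** *Let $H<\infty$, and let $R\subset(-\infty,1)$ be a compact interval. Suppose that the types are $\psi_\rho(1+v(a)-z)$, where both $v\in J^{\mathcal A}$ and $\rho\in R$ are private. Then the following are implementable:*

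*(a) every maximizer of a function $F$ that is $C^2$ on $[0,H]^n$ with positive partial derivatives;*

*(b) every random rule $x(v)$ whose probabilities are bounded away from zero.*

The proof replaces Claim 2 by a lottery on five points that also elicits $\rho$.

**Claim 4.** *Let $H$ and $R$ be as in Theorem 5, and let $M\ge1$ and $\eta>0$. There are $K,\delta>0$ and a function $B\colon R\to\mathbb R$ with the following property. For all $\rho\in R$, $|w|\le M$ and $\sigma\in[1/M,M]$ there is a lottery $Y=Y(\rho,w,\sigma)\ge1+H$ such that*
$$\mathbb E\,\psi_\tau\Big(\frac{Y+d}K\Big)\le B(\tau)+\delta\,(w+\sigma d+\eta d^2)\qquad\text{for all }\tau\in R,\ |d|\le H,\tag{6}$$
*with equality when $\tau=\rho$ and $d=0$.*

*Proof of Theorem 5.* If an agent reports $(r,\rho)$ and $a$ is chosen, charge her $1+r(a)-Y(\rho,w_a,\sigma_a)$. This payment is negative. If her true type is $(v_i,\tau)$, her final wealth is $Y+d_a$, where $d_a=v_i(a)-r(a)$. The function $\psi_\tau(\cdot/K)$ is a positive affine transformation of $\psi_\tau$, so we may use it as her utility.

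In case (a), by (3) there are $\Gamma$ and $\eta>0$ such that $U=e^{\Gamma F}$ satisfies $\partial_i^2U\ge2\eta$. Let $w_a$ and $\sigma_a$ be the values of $U$ and $\partial_iU$ at $(r(a),v_{-i}(a))$. By (6) and Taylor's theorem, her utility is at most $B(\tau)+\delta\max_bU(v(b))$. Truth-telling attains this bound.

In case (b), take $\eta=1$, $w_a=\sum_b(r(b)+r(b)^2)$ and $\sigma_a=(1+2r(a))/x_a(r,v_{-i})$. Averaging (6) over $a$ bounds her utility by $B(\tau)+\delta\sum_a(v_i(a)+v_i(a)^2)$. Truth-telling again attains the bound.

In both cases a single $M$ bounds all the parameters used. ∎

## 4 Discussion

For deterministic mechanisms, the outer function in $\varphi(v(a)-z)$ is only a choice of representation. With random fines it governs what can be implemented. The answer ranges from weighted sums at index $1$ to all smooth welfare functions, on bounded valuations, at index $\infty$.

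### 4.1 Restricted domains

Claim 2 does not need a rich domain. Consider scheduling on unrelated machines [18]. With quasi-linear utilities, no deterministic truthful mechanism for $n$ machines approximates the makespan within a factor below $n$ [1]. The same bound holds with random payments to risk-neutral machines. Nisan and Ronen obtain optimal schedules when execution times can be verified. Risk aversion can nearly replace that verification.

**Corollary 2.** *Consider $n\ge2$ unrelated machines with arbitrary nonnegative processing times. Suppose that Machine $i$ has utility $\varphi_i(\text{money received}-\text{load})$, where $\varphi_i$ is known, standard, and of infinite index. For every $\varepsilon>0$ there is an incentive-compatible, individually rational mechanism whose schedule is deterministic and has makespan at most $1+\varepsilon$ times the optimum.*

No claim is made about running time.

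### 4.2 Subsidies

Like Roberts' theorem, these results concern the choice of the alternative and place no limit on the budget. The prizes can be very large, as the side bets of Crémer and McLean [3] can be. Subsidies are not, however, the reason that Roberts' conclusion fails. For $n\ge2$ the rule in the next claim is not an affine maximizer, and its mechanism never pays the agents.

**Claim 5.** *Consider a standard domain with $H=\infty$ and all $\varphi_i=k_\lambda$, where $\lambda>1$. Let $0<c\le\min\{1,(\lambda-1)/4\}$ and $G(t)=t+c\,(t-\log(1+t))$. Every maximizer of $\sum_iG(v_i(a))$ is implementable by a mechanism in which each agent pays either her bid or nothing.*

### 4.3 What remains open

Theorem 3 does not decide the systems whose best balance constant is exactly $\lambda_i>1$. For other utilities of finite index there is a gap between Theorem 1(c) and Theorem 2. Theorem 4 treats only private rules, so the full characterization of rules that randomize the alternative remains open. It would also be useful to know the least subsidy that a given welfare function requires.

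## A Proof of Claim 1

By (1) and its strict form, the comparison between $F_a(\alpha)$ and $F_b(\beta)$, for $a\ne b$, is unchanged when the same multiple of $\mathbf e_i$ is added to both vectors. Changing one coordinate at a time, it is unchanged by every common translation that keeps both vectors in $J^n$.

For a single function $F$, rescale so that $F(t\mathbf 1)=t$. Fix $t\in J$, and put $f(h)=F(t\mathbf 1+h)-t$ for small $h$. Given $\alpha$, let $s=F(\alpha)$. Translating the tie between $\alpha$ and $s\mathbf 1$ gives $F(\alpha+h)=F(s\mathbf 1+h)$. Translating the tie between $t\mathbf 1+h$ and $(t+f(h))\mathbf 1$ gives $F(s\mathbf 1+h)=s+f(h)$. Hence
$$F(\alpha+h)=F(\alpha)+f(h)$$
for small $h$, locally uniformly in $\alpha$. So $f$ is continuous and additive near $0$, and therefore linear. Thus $F$ has a constant gradient $\omega$, with $\omega\ge0$ and $\sum_i\omega_i=1$.

For a system on $\mathbb R^n$, fix $o\in\mathcal A$. For $a\ne o$ choose $\gamma_a$ with $F_a(\gamma_a)=F_o(0)$. Translation gives $F_a(\gamma_a+\alpha)=F_o(\alpha)$ for all $\alpha$. So $F_o$ is itself $1$-balanced, and $F_o(\alpha)=T(\omega\cdot\alpha)$ with $T$ strictly increasing. Then $F_a(\alpha)=T(\omega\cdot\alpha-\omega\cdot\gamma_a)$. ∎

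## B Proof of Corollary 1

If all indices equal $1$, apply Theorem 2 and Claim 1.

Now let $1<\kappa<\lambda_i$ and $t_0\in J$, and let $\eta>0$ be small. Take a positive, convex, differentiable $G$ with $G'=1$ below $t_0-\eta$ and $G'=\kappa$ above $t_0+\eta$. Put
$$F(\alpha)=G(\alpha_i)+\sum_{j\ne i}\alpha_j.$$
Every maximizer of $F$ is unanimous and implementable. Agent $i$ is charged as in Theorem 1(c). Every other agent receives the Groves subsidy that makes her surplus equal to $F(v(a^\star))>0$.

Since $\eta$ is small and $n\ge2$, there are $\alpha$ and $\beta$ with $F(\alpha)=F(\beta)$, $\alpha_i<t_0-\eta$ and $\beta_i>t_0+\eta$. For $\kappa'<\kappa$ and small $d$ we have $F(\alpha+\kappa'd\,\mathbf e_i)<F(\beta+d\,\mathbf e_i)$. So $F$ is not $\kappa'$-balanced for Agent $i$.

Any welfare function $F'$ maximized by the same rule orders $J^n$ as $F$ does. Indeed, if $F(\alpha)>F(\beta)$, take $\alpha'\ll\alpha$ with $F(\alpha')>F(\beta)$. When $a$ has the vector $\alpha'$ and all other alternatives have $\beta$, the rule chooses $a$. Hence $F'(\alpha)>F'(\alpha')\ge F'(\beta)$. The converse is symmetric. So $F'$ is not $\kappa'$-balanced either, and in particular it is not a weighted sum. ∎

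## C Proof of Claim 4

Let $L=1+H$. Fix $\xi$ with $\max(0,\max R)<\xi<1$, and fix $\epsilon$ with $0<\epsilon<\xi-\max(0,\max R)$. Put $\delta=K^{-\xi}$ and $\Delta=\tau-\rho$. We let $K\to\infty$. All estimates are uniform in $\rho,\tau,w,\sigma$ and $d$.

*A lottery that elicits $\rho$.* Write $(y-1)(y-e^\rho)^2=\sum_{j=0}^3b_jy^j$, and note that $\sum_jb_j=0$. Give the point $e^jK$ probability $\frac14-cb_j$. Here $c>0$ is a constant so small that these probabilities exceed $\frac18$ for all $\rho\in R$. Put $B(\tau)=\frac14\sum_{j=0}^3\psi_\tau(e^j)$. For this lottery,
$$\mathbb E\,\psi_\tau(Y/K)=B(\tau)-c\,\psi_\tau(e)\,(e^\tau-e^\rho)^2\le B(\tau)-c'\Delta^2,$$
where $c'>0$ is a constant.

*Adjusting the level.* Move masses $q$, $r_1$ and $r_2$ from the point $K$ to the points $L$, $eK$ and $e^2K$. The $r_j$ may be negative, and
$$0\le q\le\bar q=2M\delta K^\rho L^{1-\rho}.$$
Since $\psi_\tau(1)=0$, the expectation changes by
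$$D(\tau)=q\,\psi_\tau(L/K)+r_1\psi_\tau(e)+r_2\psi_\tau(e^2).$$
Given $q$, choose $r_1$ and $r_2$ so that $D(\rho)=\delta w$ and $D'(\rho)=0$. Since $\psi_\tau(e^2)=(1+e^\tau)\psi_\tau(e)$, this linear system has determinant $e^\rho\psi_\rho(e)^2$, which is bounded away from zero.

We have $\psi_\tau(L/K)=-\int_0^{\log(K/L)}e^{-\tau s}\,ds$. So for $|\Delta|\le1/\log K$ and $0\le k\le2$,
$$q\,\big|\partial_\tau^k\psi_\tau(L/K)\big|=O\big(\log^3K\cdot\max(K^{\rho-\xi},K^{-\xi})\big)=O(K^{-\epsilon}).$$
Hence $q$, $r_1$ and $r_2$ are $O(K^{-\epsilon})$, and for large $K$ we still have a lottery. Moreover, $D''(\tau)=O(K^{-\epsilon})$ for $|\Delta|\le1/\log K$. Equality holds in (6) when $\tau=\rho$ and $d=0$.

*Adjusting the slope.* The derivative in $d$ of the left side of (6), at $d=0$, is
$$S(\tau)=qL^{\tau-1}K^{-\tau}+S_0(\tau).$$
Here $S_0>0$ comes from the four large points, and both $S_0$ and $S_0'$ are $O(1/K)$. At $q=0$ we have $S(\rho)<\delta\sigma$, because $\xi<1$. At $q=\bar q$ we have $S(\rho)>2M\delta>\delta\sigma$. By continuity we can choose $q$ with $S(\rho)=\delta\sigma$. For $|\Delta|\le1/\log K$ we have $S'(\tau)=O(\delta\log K)$.

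*The case $|\Delta|\le1/\log K$.* By concavity in $d$, the left side of (6) is at most
$$B(\tau)-c'\Delta^2+\delta w+O(K^{-\epsilon})\Delta^2+\delta\sigma d+O(\delta\log K)\,|\Delta|\,|d|.$$
The last term is at most $\delta\eta d^2+O(\delta\log^2K)\Delta^2$. For large $K$ the total coefficient of $\Delta^2$ is negative, and (6) follows.

*The case $|\Delta|>1/\log K$.* The point $L$ contributes a nonpositive amount, because $L+d\le K$. The masses of the four large points have changed by $O(K^{-\epsilon})$. Their utilities are bounded, and the shift by $d$ changes them by $O(1/K)$. So the left side of (6) is at most
$$B(\tau)-c'/\log^2K+O(K^{-\epsilon}).$$
The right side is at least $B(\tau)-O(\delta)$. Hence (6) holds for large $K$. ∎

## D Proof of Corollary 2

Choose $p\ge2$ and $\gamma>0$ with $n^{1/p}+\gamma n\le1+\varepsilon$. Select a schedule whose vector $y$ of loads minimizes $\|y\|_p+\gamma\|y\|_1$. This objective lies between the makespan and $1+\varepsilon$ times the makespan, which gives the approximation.

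Fix Machine $i$ and the reports of the others. As a function of its own load $s\ge0$, the objective of Schedule $a$ is
$$f_a(s)=(s^p+c_a)^{1/p}+\gamma(s+c_a'),$$
for some constants $c_a,c_a'\ge0$. We have $\gamma\le f_a'\le1+\gamma$, and $f_a''$ is bounded. The machine's value is $t=-s$. For large $\Gamma$ and small $\delta$, the finitely many functions $g_a(t)=\delta e^{-\Gamma f_a(-t)}$ are convex on $(-\infty,0]$, with derivatives below $s^+/2$.

The objective of the selected schedule never exceeds that of a fixed schedule which leaves Machine $i$ idle. So the derivatives $g_a'(t)$ at selected schedules are bounded away from zero, uniformly in the machine's report. Apply Claim 2 to a compact subset of $(0,s^+)$ containing these derivatives, add $C$ to every $g_a$, and use the payments of Mechanism 1. The incentive argument of Theorem 1 applies unchanged. ∎

## E Proof of Claim 5

Extend $G$ by $G(t)=t$ for $t<0$. Then $G$ is convex, and $G'\in[1,1+c]$. Fix Agent $i$ and put
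$$P_a=\max_b\sum_{j\ne i}G(v_j(b))-\sum_{j\ne i}G(v_j(a)),\qquad g_a(t)=G^{-1}(G(t)-P_a),\qquad\pi_a(t)=t-g_a(t).$$
The function $\pi_a$ is nonincreasing and takes values in $[P_a/(1+c),P_a]$. The rule maximizes $g_a(v_i(a))$, and the maximum is positive because some $P_b$ is zero. So if $a$ is chosen at the reported value $t$, then $0\le\pi_a(t)<t$. Charge $t$ with probability $\pi_a(t)/t$, and nothing otherwise.

A truthful agent gets utility $g_a(t)$. It suffices to show that an agent with true value $t'$ who makes this report gets at most $g_a(t')$. If $t'\ge t$, she gets $t'-\pi_a(t)\le g_a(t')$. If $t'<t$, she gets at most
$$t'-\pi_a(t)-(\lambda-1)\,\pi_a(t)\,\frac{t-t'}{t}.$$
Since $4c\le\lambda-1$, it is enough to prove that
$$\pi_a(t')-\pi_a(t)\le4c\,\pi_a(t)\,\frac{t-t'}{t}.$$
For $t'<t/2$ this follows from $\pi_a(t')\le(1+c)\pi_a(t)$. For $t'\ge t/2$ it follows by integrating, over $s\in[t',t]$, the bound
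$$-\pi_a'(s)\le G'(s)-G'(g_a(s))\le\frac{c\,\pi_a(s)}{s}\le\frac{4c\,\pi_a(t)}{t}.$$
∎
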